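# CONVERGENCE THEORY FOR LOCAL LINE MINIMIZATION ALONG RANDOMIZED DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A line search can be relied upon to locate some local minimizer whose value does not exceed the current one, but not the first or the best such minimizer. McCormick observed in 1980 that this is too little for the usual convergence proofs. We show that it is enough when the search directions are random with bounded conditional density, however the minimizers are selected. For a function of $n\ge2$ variables with Lipschitz gradient and bounded initial level set, the expected number of searches needed to reach a gradient of norm at most $\varepsilon$ is $O(\varepsilon^{-(3-2/n)})$, up to logarithmic factors. In every such dimension this worst case exponent is exact, both for uniformly random directions and for any direction rule subjected to a Gaussian perturbation of fixed size. If the Hessian is also Lipschitz, the bound improves to $\varepsilon^{-2}$, again up to logarithms. For runs confined to a compact set, first and second order results on accumulation points are obtained without Lipschitz conditions.

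## 1. Introduction

A convergence proof for a line search method normally shows that a step begun on a definite downward slope lowers the function by a definite amount. This is true of the first local minimizer on the search ray, of the global minimizer, and of Armijo's step. It is false of an arbitrary local minimizer with no larger value, which may lie far away and gain nothing. [McCormick, 1980] singled out this last procedure, SSP III, as the optimal step size procedure that can always be carried out, and pointed out that his theory does not cover it.

This paper supplies a theory for SSP III with randomized directions. Some condition of this kind is needed, since unperturbed steepest descent can fail. The main results are upper and lower bounds, for functions with Lipschitz gradient and bounded level set, which identify the worst case exponent as $3-2/n$. The corresponding upper bound for first or global minimizers has exponent $2$. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 treats second order conditions, and Section 6 applies the results to particular algorithms.

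## 2. Step-size Procedures

Let $f$ be continuously differentiable on an open set $H\subseteq E^n$, $n\ge2$. At iteration $k$ a unit vector $s_k$ with $s_k^T\nabla f(x_k)\le0$ is chosen, and $x_{k+1}=x_k+t_ks_k$. The step size comes from the problem

$$\text{minimize } f(x_k+ts_k)\quad\text{subject to } t\ge0,\ x_k+ts_k\in H. \tag{1}$$

We use the names of [McCormick, 1980].

FIRST LOCAL MINIMIZER (SSP I): $t_k$ is the smallest local minimizer of (1).

GLOBAL MINIMIZER (SSP II): $t_k$ is a global minimizer of (1).

LOCAL MINIMIZER WITH NO LARGER VALUE (SSP III): $t_k$ is an arbitrary local minimizer of (1) for which $f(x_{k+1})\le f(x_k)$.

All steps are assumed to exist. An SSP III step exists whenever the initial level set is compact. Every such step satisfies

$$f(x_{k+1})\le f(x_k),\qquad s_k^T\nabla f(x_{k+1})=0. \tag{2}$$

Let $\mathcal F_k$ be the history up to and including the choice of $x_k$, and let $\sigma$ be the uniform probability measure on the unit sphere. The basic assumption on the directions is that, for some $\kappa\ge1$,

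$$P(s_k\in S\mid\mathcal F_k)\le\kappa\,\sigma(S)\quad\text{for all Borel sets } S. \tag{3}$$

Subject to (3), the directions may depend on the past in any way. The minimizer may be selected by an adversary who knows $f$, the history and $s_k$. Uniform directions, with the sign chosen for nonascent, have $\kappa=2$. We shall often use the elementary estimate

$$\sigma\{s:|g^Ts|\le u\|g\|\}\le\sqrt n\,u\qquad(g\ne0). \tag{4}$$

The quantitative results concern the following class.

ASSUMPTION A: $H=E^n$, the gradient is $L$-Lipschitz, and the level set $\{f\le f(x_0)\}$ has diameter at most $D$.

Under this assumption put

$$\Delta=f(x_0)-\min f,\qquad R=\frac{LD}{\varepsilon},\qquad \Gamma=1+\frac{L\Delta}{\varepsilon^2},\qquad T=\inf\{k:\|\nabla f(x_k)\|\le\varepsilon\}.$$

We take $R\ge2$. Since $\Delta\le LD^2/2$, we have $\Gamma\le R^2$.

For SSP I and SSP II the analysis is immediate. Each step gains at least $(s_k^T\nabla f(x_k))^2/(2L)$, so (3) and (4) give $\mathbb E\,T\le16\kappa^2n\Gamma$. No inequality of this kind holds for a single SSP III step.

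The earlier work known to us avoids this difficulty by restricting the function or the step. [Powell, 1973] showed that exact coordinate searches can cycle, and [Bazaraa, Shetty and Goode, 1980] obtain convergence by assuming a unique minimizer on each line. Line minimization along random directions was analyzed for convex functions by [Stich, Müller and Gärtner, 2013]. For nonconvex functions, bounds of order $\varepsilon^{-2}$ with random directions use a sufficient decrease test [Gratton, Royer, Vicente and Zhang, 2015], [Cartis and Scheinberg, 2018], or prescribed step lengths [Bergou, Gorbunov and Richtárik, 2020]. The second order analysis of [Lucchi, Orvieto and Solomou, 2021] also prescribes the step lengths. Pattern search accepts any decrease but confines its iterates to lattices [Torczon, 1997].

The approach here rests on the geometric meaning of (2): a step that gains nothing runs along a line tangent to the current level surface. Such lines are exceptional by the theorem of [Sard, 1942]. Our upper bound is a quantitative statement in the spirit of [Yomdin, 1983], but it concerns whole sequences of tangent lines. Our lower bound adapts the construction in [Whitney, 1935] of a function that is not constant on an arc of critical points.

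## 3. First Order Convergence

*Lemma 1.* Let $\Sigma$ be a $C^1$ hypersurface and $x\in E^n$. For $\sigma$-almost every $s$, the line $x+\mathbb Rs$ is not tangent to $\Sigma$ at any point other than $x$.

*Proof:* Up to sign, a direction of tangency is a critical value of the map $z\mapsto(z-x)/\|z-x\|$ from $\Sigma\setminus\{x\}$ to the sphere. By Sard's theorem, the critical values of a $C^1$ map between manifolds of equal dimension form a null set. Q.E.D.

*Theorem 1.* Let $f\in C^1(H)$, and suppose that SSP III is used with directions satisfying (3). Almost surely, if $\{x_k\}$ remains in a compact subset of $H$, then some point of accumulation is stationary. If the stationary points form a set of $(n-1)$-dimensional Hausdorff measure zero, "some" may be replaced by "every".

*Proof:* Let $Z$ be the set of stationary points, and call a pair $(z,s)$ *admissible* if $s^T\nabla f(z)=0$. Lemma 1, applied to $\{f=f(x),\ \nabla f\ne0\}$, gives the following property.

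(P) For each $x\in H$ and almost every $s$, every point $z\ne x$ on $x+\mathbb Rs$ with $f(z)=f(x)$ and $(z,s)$ admissible belongs to $Z$.

Take compact sets $B\subseteq B'\subset H$ with $B\cap Z=\emptyset$. For the first assertion let $B'=B$. For the second let $B'$ be arbitrary. By countable exhaustion it suffices to show that, almost surely, the sequence does not both remain eventually in $B'$ and visit $B$ infinitely often.

For $x\in B$, let $O_x$ consist of the directions $s$ for which $x+\mathbb Rs$ contains no $z\in B'$ with $f(z)=f(x)$ and $(z,s)$ admissible. This set is open. It has full measure, by (P) and because $(x,s)$ is admissible only for a null set of $s$. For the second assertion we also use that almost every line through $x$ misses $Z$.

By (3), some compact $S_x\subset O_x$ always receives conditional probability at least $1/2$. There are a neighborhood of $x$ and a number $\delta_x>0$ such that every step which starts in that neighborhood, has direction in $S_x$, and ends in $B'$ gains at least $\delta_x$. Otherwise a limit of steps would contradict $S_x\subset O_x$.

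Cover $B$ by finitely many such neighborhoods. By the conditional Borel–Cantelli lemma, a sequence of the kind to be excluded would almost surely gain a fixed positive amount infinitely often. This is impossible, because $f$ is bounded below on $B'$. Q.E.D.

*Theorem 2* (Upper Bound). Let Assumption A hold, and suppose that SSP III is used with directions satisfying (3). There is an absolute constant $C$ such that, with $\Pi=C\kappa^4n^7\log^5(\kappa nR)$:

(a) $\mathbb E\,T\le\Pi\,R\,\Gamma^{1-1/n}\le\Pi\,R^{3-2/n}$.

(b) If in addition $\nabla^2f$ exists and is $(L/D)$-Lipschitz, then $\mathbb E\,T\le\Pi\,\Gamma$.

A Hessian with Lipschitz constant $L_2$ is covered by (b) on replacing $L$ with $\max(L,L_2D)$.

The proof examines blocks of steps. The transversality of each departure is controlled forward in time, and the tangencies at arrival are counted backward in time.

Replacing $f$ by $(L/\varepsilon^2)f(\varepsilon x/L)$, we may assume $L=\varepsilon=1$ and $D=R$. Let $x^*$ be a global minimizer, so that $\|\nabla f(y)\|\le\|y-x^*\|$. The compact set

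$$K=\{y:f(y)\le f(x_0),\ \|\nabla f(y)\|\ge1\}$$

lies within distance $R$ of $x^*$. Put

$$m=\lceil C_1n\log(\kappa nR)\rceil,\qquad \theta=\frac1{16\kappa m\sqrt n},\qquad \rho=(\kappa mR)^{-C_0}.$$

Below, $\rho$ is required to be smaller than finitely many quantities, each at least a fixed negative power of $\kappa mR$. The absolute constant $C_0$ is chosen to ensure this. The absolute constant $C_1\ge1$ is then chosen so that

$$\kappa\,2^{1-m}(3mR/\rho)^n\le1/4. \tag{5}$$

Let $\lambda_0(y)$ and $\lambda(y)$ be the Lipschitz constants of $\nabla f$ on the open balls about $y$ of radii $\rho$ and $3\rho$. Both are at most $1$.

*Lemma 2.* Condition on $\mathcal F_k$, put $c=f(x_k)$, and let $\delta>0$. Let $G$ be a compact set of pairs $(y,s)$ with $y\in K$ and $\|s\|=1$, and write $G(s)=\{y:(y,s)\in G\}$. Assume:

(i) $\sigma\{s:(y,s)\notin G\}\le1/(4\kappa m)$ for every $y\in K$ with $|f(y)-c|\le\delta$;

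(ii) for every $(y,s)\in G$,

$$\int_X\lambda(y+ts)\,dt\le4\theta,\qquad\text{where } X=\{t:\operatorname{dist}(y+ts,G(s))\le3\rho\}.$$

Then, with conditional probability at least $1/2$, either $T\le k+m$ or $f(x_{k+m})<c-\delta$.

*Proof:* Shift the indices so that the block begins at index $0$. If neither alternative holds, then $x_0,\dots,x_m$ lie in $K$ and have values in $[c-\delta,c]$. By (i) and (3), the probability that this happens with $(x_i,s_i)\notin G$ for some $i<m$ is at most $1/4$.

In the remaining case $(s_0,\dots,s_{m-1})$ belongs to the set $\Omega$ of tuples for which there exist $y_0,\dots,y_m\in K$ with

$$(y_i,s_i)\in G,\qquad y_{i+1}\in y_i+\mathbb Rs_i,\qquad s_i^T\nabla f(y_{i+1})=0\qquad(0\le i<m).$$

By (3), the conditional law of the tuple is at most $\kappa^m\sigma^m$. To estimate $\sigma^m(\Omega)$, let the $s_i$ now be independent and uniform.

Put $r=\rho/m$, and take an $r$-net of $K$, contained in $K$, with at most $(3R/r)^n$ points. Given $y_0,\dots,y_m$ as above, choose a net point $z_m$ within $r$ of $y_m$. Retrace the steps from $z_m$, rounding each length to the nearest multiple of $r$. The resulting points satisfy $\|z_i-y_i\|<\rho$ for $1\le i\le m$. Hence, for $1\le i<m$,

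$$z_i\in z_{i+1}+r\mathbb Zs_i,\qquad \operatorname{dist}(z_i,G(s_i))\le\rho,\qquad |s_i^T\nabla f(z_{i+1})|\le\rho\lambda_0(z_{i+1}). \tag{6}$$

The last inequality holds for $i=0$ as well.

Let $W_j$ be the sum of $\lambda_0(z_j)$ over all sequences $(z_m,\dots,z_j)$ which start in the net and satisfy (6) for $j\le i<m$. It depends only on $s_j,\dots,s_{m-1}$, and $W_m\le(3R/r)^n$. Every point of such a sequence is within $\rho$ of $K$, so its gradient has norm at least $1/2$. For a given $z_{i+1}$, estimate (4) shows that the last condition in (6) has probability at most $2\sqrt n\rho\lambda_0(z_{i+1})$.

Next fix $z_{i+1}$ and $s_i$. We claim that the sum of $\lambda_0(z)$, over points $z$ satisfying the first two conditions in (6), is at most $4\theta/r$. If there is any such point, a translation of length at most $\rho$ carries their common line to a line meeting $G(s_i)$. On the translated line take the segment of length $r$ centered at the image of each $z$. These segments do not overlap. A point $y$ of such a segment is within $2\rho$ of $z$. It is therefore within $3\rho$ of $G(s_i)$, and $\lambda(y)\ge\lambda_0(z)$. The claim follows from (ii).

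Consequently

$$\mathbb E\,W_i\le2\sqrt n\rho\,\frac{4\theta}{r}\,\mathbb E\,W_{i+1}=\frac1{2\kappa}\,\mathbb E\,W_{i+1}.$$

The condition on $s_0$ now gives

$$\sigma^m(\Omega)\le2\sqrt n\rho\,\mathbb E\,W_1\le(2\kappa)^{1-m}(3R/r)^n.$$

By (5), $\kappa^m\sigma^m(\Omega)\le1/4$. Q.E.D.

*Proof of Theorem 2:* Divide the run into blocks of $m$ steps. Call a block beginning before $T$ *successful* if one of the alternatives of Lemma 2 holds. Once that lemma has been shown to apply, $\mathbb E\,T$ is at most $2m$ times the largest possible number of successful blocks.

In checking (ii) we write $\varphi(t)=f(y+ts)$. We use Vitali's lemma: a family of intervals of bounded length has a disjoint subfamily whose concentric fivefold enlargements cover its union.

Case (a). Put $N=\lfloor\Delta/\theta^2\rfloor+1$ and $c_j=f(x_0)-j\theta^2$. For $0\le j<N$ let

$$U_j=\{y:\|y-x^*\|<R+1,\ |f(y)-c_j|<3\theta^2\},$$

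and let $a_j\le R+1$ be the radius of a ball with the same volume as $U_j$. No point belongs to more than six of these sets. Thus $\sum_ja_j^n\le6(R+1)^n$, and Hölder's inequality gives

$$\sum_ja_j\le CRN^{1-1/n}. \tag{7}$$

Let $l_j(y,s)$ be the length of $U_j\cap(y+\mathbb Rs)$. In polar coordinates its mean over $s$ is a constant multiple of $\int_{U_j}\|z-y\|^{1-n}dz$. Among sets of given volume, this integral is greatest for a ball centered at $y$. Hence

$$\int l_j(y,s)\,d\sigma(s)\le2a_j. \tag{8}$$

For a block starting at a value $c\in(c_{j+1},c_j]$, take

$$\delta=\delta_j=\frac{\theta^2}{2+160\kappa ma_j/\theta},$$

and let $G$ consist of the pairs with

$$y\in K,\qquad |f(y)-c|\le\delta,\qquad |s^T\nabla f(y)|\ge2\theta,\qquad l_j(y,s)\le16\kappa ma_j. \tag{9}$$

This set is compact, since $l_j$ is lower semicontinuous. By (4) and (8), each of the last two conditions fails on a set of directions of measure at most $1/(8\kappa m)$. This proves (i).

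Let $(y,s)\in G$. By the choice of $\rho$, every $t\in X$ satisfies

$$|\varphi(t)-c|\le2\delta,\qquad |\varphi'(t)|\ge\theta,\qquad \|y+ts-x^*\|\le R+\tfrac12. \tag{10}$$

For $t\in X$ put $p=|\varphi'(t)|$, and let $I_t$ be the interval about $t$ of radius $\theta^2/(10p)$. On its enlargement $5I_t$ the derivative differs from $\varphi'(t)$ by at most $p/2$. Therefore

$$|X\cap5I_t|\le8\delta/p=40\delta\theta^{-2}|I_t|.$$

On $I_t$ we have $|\varphi-c_j|\le\theta^2+2\delta+\frac3{20}\theta^2<3\theta^2$, so the corresponding segment lies in $U_j$. Vitali's lemma gives

$$|X|\le40\delta\theta^{-2}l_j(y,s)\le4\theta.$$

Since $\lambda\le1$, this proves (ii).

Apart from the block containing $T$, at most $1+\theta^2/\delta_j$ successful blocks start in $(c_{j+1},c_j]$. Using (7), $N\le\Gamma/\theta^2$ and $\Gamma^{1/n}\le R$, we obtain

$$\mathbb E\,T\le2m\Big(1+3N+\frac{160\kappa m}{\theta}\sum_ja_j\Big)\le C\kappa m^2\theta^{-3}R\,\Gamma^{1-1/n}.$$

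This implies (a).

Case (b). After normalization the Hessian is $(1/R)$-Lipschitz. We first show that, for a symmetric matrix $Q\ne0$ and $0<\beta\le1/2$,

$$\sigma\{s:|s^TQs|\le\beta\|Q\|\}\le3\sqrt{n\beta}. \tag{11}$$

We may take $Q$ diagonal with $Q_{11}=\|Q\|=1$, and $s=\xi/\|\xi\|$ with $\xi$ standard Gaussian. Fix $\xi_2,\dots,\xi_n$, with sum of squares $V$. The event in (11) forces $\xi_1^2\le3V$, and then confines $\xi_1^2$ to an interval of length $8\beta V$. Its conditional probability is thus at most $3\sqrt{\beta V}$. Taking expectations proves (11).

Put $\beta=\theta^2/4$ and $\delta=\theta^4/480$. Define $G$ by (9), with the last condition replaced by

$$|s^T\nabla^2f(y)s|\ge\beta\|\nabla^2f(y)\|.$$

Then (i) follows from (4) and (11). For $t\in X$ the inequalities (10) hold again. Comparison with a point of $G(s)$ within distance $3\rho$ gives

$$\lambda(y+ts)\le\big(|\varphi''(t)|+9\rho/R\big)/\beta.$$

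For $t\in X$ with $p=|\varphi''(t)|>0$, let $I_t$ now have radius $pR/10$. On $5I_t$ the second derivative differs from $\varphi''(t)$ by at most $p/2$, so $\varphi'$ is monotone. The subsets of $5I_t$ where $\varphi'\ge\theta$ and where $\varphi'\le-\theta$ are intervals, and each meets $X$ in measure at most $4\delta/\theta$. Hence

$$\int_{X\cap5I_t}|\varphi''|\le\frac{12p\delta}{\theta}=\frac{60\delta}{\theta R}|I_t|.$$

The set $X$ lies in an interval of length $3R$, and all the $I_t$ lie in one of length $4R$. By Vitali's lemma,

$$\int_X\lambda(y+ts)\,dt\le\frac{240\delta/\theta+27\rho}{\beta}\le4\theta.$$

Thus Lemma 2 applies, and $\mathbb E\,T\le2m(1+\Delta/\delta)\le Cm\theta^{-4}\Gamma$. Q.E.D.

*Comment:* Part (a) does not require exact searches. It is enough that $f(x_{k+1})\le f(x_k)$ and $|s_k^T\nabla f(x_{k+1})|\le\rho\varepsilon$, a tolerance polynomial in the data. Indeed (6) then holds with $\lambda_0$ and $\lambda$ replaced by the constant $2$, which alters only the absolute constants.

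## 4. Sharpness of the First Order Bound

*Theorem 3* (Lower Bound). Fix $n\ge2$ and $0<q\le1$. Whenever $R=LD/\varepsilon$ is sufficiently large, there are a function and starting point satisfying Assumption A, and a way of selecting SSP III steps, with the following property. For every direction rule such that

$$P\Big(\Big\|s_k+\frac{\nabla f(x_k)}{\|\nabla f(x_k)\|}\Big\|\le\frac18\ \Big|\ \mathcal F_k\Big)\ge q\quad\text{whenever }\nabla f(x_k)\ne0, \tag{12}$$

we have, with probability at least $1/2$,

$$T\ge c_n\,R^{3-2/n}/\log^{21}R .$$

Here $c_n>0$ depends only on $n$.

The function will have many small bowls scattered through a long winding tube, with their heights falling slowly along it. The first task is to fold the tube tightly without bringing very different heights close together.

In this section $C$ and $c$ depend only on $n$. Let $J$ be a large integer, and put $M=2^J$ and $\mu=M^{(n-2)/2}$.

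*Lemma 3.* There is a self-avoiding path $\gamma:[0,N]\to E^n$, moving at unit speed along edges of the lattice $\mathbb Z^n$, with $M^n-1\le N\le CM^n$ and diameter at most $CMJ$, such that, with $d=\|\gamma(u)-\gamma(u')\|_\infty$,

$$|u-u'|\le2\ \text{ if } d<1,\qquad |u-u'|\le C\mu^2d^2\ \text{ if } d\ge1. \tag{13}$$

*Proof:* Begin with the discrete Hilbert curve (see [Butz, 1971]). This is a nearest neighbor path that visits each point of $\{0,\dots,M-1\}^n$ once and traverses every dyadic subcube without interruption. A dyadic subcube with $M2^{-j}$ points on a side is said to have level $j$.

Say that an interval $[i,i+1]$ of a coordinate axis has level $j$ if $j$ is the first level at which $i$ and $i+1$ are separated. There are $2^{j-1}$ such intervals. On every axis stretch each of them to the length

$$g_j=\lceil M2^{-nj/2}\rceil,$$

so that $g_1\ge\dots\ge g_J=1$. Let $\gamma$ be the stretched path. Its extent along each axis is $\sum_j2^{j-1}g_j\le CMJ$. Call the image of a level $j$ cube a *box*. The length of the path inside such a box is at most

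$$\sum_{j<i\le J}2^{n(i-j)}g_i\le CM^n2^{-nj}. \tag{14}$$

In particular $N\le CM^n$.

Two lattice edges without a common vertex are at sup-norm distance at least $1$. This proves the first part of (13).

Let $d\ge1$, and let $j$ be the largest index with $g_j>d$, or $0$ if there is none. Then $g_{j+1}\le d$, so the right side of (14) is at most $C\mu^2d^2$. If $j=0$ we are done.

If $j\ge1$, the path consists of passages through level $j$ boxes, joined by straight connectors. On each axis collapse the sides of these boxes to points, and shrink the gaps between them to length $1$. This map is $(1/g_j)$-Lipschitz in the sup-norm. It carries $\gamma$ onto a self-avoiding lattice path, with boxes going to vertices and connectors to edges. The images of $\gamma(u)$ and $\gamma(u')$ are at distance less than $1$. Hence both points lie in the union of one box and its adjoining connectors.

If they lie on the same connector, then $|u-u'|=d$. Otherwise each is within distance $d$ of the box, because the two connectors meet it at different faces. In either case $|u-u'|\le2d+C\mu^2d^2$. Q.E.D.

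Now put

$$\delta=\frac1{\mu J^2},\qquad b=\mu J^4,\qquad \ell=\mu J^6.$$

Let $\mathcal T$ be the set of points within Euclidean distance $\ell/4$ of the curve $\ell\gamma$. For $y\in\mathcal T$ let $\tau(y)$ be the least $u$ with $\|y-\ell\gamma(u)\|\le\ell/4$. By (13), every other such $u$ differs from $\tau(y)$ by at most $2$. Also

$$|\tau(y)-\tau(y')|\le2+C\|y-y'\|^2\qquad(y,y'\in\mathcal T). \tag{15}$$

Indeed, if the corresponding points of $\gamma$ are at distance $d\ge1$, then $\|y-y'\|\ge\ell d/2\ge\mu d/2$.

*Lemma 4.* For large $J$ there are a finite set $A\subset\mathcal T$, with mutual distances at least $6$, and numbers $v_a$ with $|v_a+\tau(a)|\le4$, having the following property. Let $u\in[0,N]$, let $\|y-\ell\gamma(u)\|\le\ell/8$, and let $s,w$ be orthonormal. Then for some $a\in A$, the orthogonal projection $z=y+ts$ of $a$ on the line $y+\mathbb Rs$ satisfies

$$0<t\le b,\qquad \|a-z-w\|\le\tfrac1{16},\qquad \big|v_a+\tfrac12\|a-z\|^2+u\big|<\tfrac\delta2. \tag{16}$$

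*Proof:* Take a Poisson process of unit intensity on $\mathcal T\times[-4,4]$. Assign to its point $(a,\zeta)$ the value $v_a=\zeta-\tau(a)$. Let $A$ consist of those $a$ having no other within distance $6$.

Fix $(u,y,s,w)$. Consider the balls of radius $1/32$ centered at $y+20is+w$, for integers $1\le i\le b/20-1$. They lie within $\ell/4$ of $\ell\gamma(u)$, so $|\tau-u|\le2$ on them.

Call such a ball *good* if it contains a point $a$ satisfying the last inequality of (16) with $\delta/4$ in place of $\delta/2$, and no other point of the process lies within $7$ of its center. For each position $a$, the required values of $\zeta$ form an interval of length $\delta/2$ inside $[-4,4]$. Each ball is therefore good with probability at least $c\delta$, independently of the others. The probability that none is good is at most $e^{-c\delta b}=e^{-cJ^2}$.

A point of a good ball satisfies (16) with room to spare, and still satisfies it if $(u,y,s,w)$ is changed by at most $c\delta/b$. The parameter set has a net of this mesh with at most $2^{CJ}$ members. For large $J$ there is thus a realization in which every member of the net has a good ball. Q.E.D.

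*Proof of Theorem 3:* We use the following extension theorem [Whitney, 1934], [Glaeser, 1958]. Suppose that $f$ and $g$, defined on a closed subset of $E^n$, satisfy

$$\|g(y')-g(y)\|\le\Lambda\|y'-y\|,\qquad |f(y')-f(y)-g(y)^T(y'-y)|\le\Lambda\|y'-y\|^2.$$

Then $f$ extends to $E^n$ with a $C\Lambda$-Lipschitz gradient which extends $g$. For earlier use of Whitney extension in line search counterexamples, see [Mascarenhas, 2014].

Choose $R_0=C\ell MJ=CM^{n/2}J^7$ so that $R_0^2\ge N$ and the ball of radius $R_0$ about the origin contains the $2$-neighborhood of $\mathcal T$. Prescribe

$$f(y)=v_a+\tfrac12\|y-a\|^2\quad(\|y-a\|\le2,\ a\in A),\qquad f(y)=10\quad(\|y\|\ge2R_0),$$

together with the gradients of these expressions. Distinct balls are at distance at least $2$, so (15) verifies the hypotheses between balls. The inequality $N\le R_0^2$ verifies them between a ball and the exterior region. Thus $f$ has an extension with $C$-Lipschitz gradient.

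A point $z$ as in (16) is a strict local minimizer of $f$ on its line, and

$$|f(z)+u|<\frac\delta2,\qquad \|\nabla f(z)\|>\frac12,\qquad \Big\|w+\frac{\nabla f(z)}{\|\nabla f(z)\|}\Big\|\le\frac18. \tag{17}$$

The steps will follow the moving target $p_k=\ell\gamma(k\delta)$, $0\le k\le N/\delta$. It advances by at most $\ell\delta\le b$ per iteration. Obtain $x_0$ from Lemma 4 with $u=0$, $y=p_0$ and any $s,w$. Its level set has diameter at most $4R_0$.

Given $x_k$ and $s_k$, let $y_k$ be the point of the search ray nearest to $p_{k+1}$. Write

$$p_{k+1}-y_k=\alpha_kw_k-\beta_ks_k,\qquad \beta_k=\max\{0,-s_k^T(p_{k+1}-x_k)\},$$

where $\alpha_k\ge0$ and $w_k$ is a unit vector orthogonal to $s_k$. If $\|y_k-p_{k+1}\|\le\ell/8$, let $x_{k+1}$ be a point $z$ supplied by Lemma 4 for $((k+1)\delta,y_k,s_k,w_k)$. By (17), this is an SSP III step with strictly smaller value. If the distance condition ever fails, or when the targets are exhausted, use SSP II from then on.

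It remains to show that the distance condition probably never fails. Put $d_k=\|x_k-p_k\|$. While the construction continues, $d_0\le b$ and $d_{k+1}\le d_k+2b$.

Call step $i$ *aligned* if the event in (12) occurs or $\nabla f(x_i)=0$. During the construction, an aligned step with $i\ge1$ has $\|s_i-w_{i-1}\|\le1/4$ by (17).

Suppose that steps $i$ and $i+1$ are aligned. The vector $v=p_{i+1}-x_i$ has norm at most $d_i+b$, and differs from $p_i-y_{i-1}$ by at most $2b$. Hence $w_{i-1}^Tv\ge-2b$, and

$$\beta_i\le2b+\|v\|/4,\qquad \alpha_i\le\|v\|.$$

Similarly $p_{i+2}-x_{i+1}$ differs from $\alpha_iw_i-\beta_is_i$ by at most $2b$. The point $x_{i+1}+\alpha_is_{i+1}$ of the next ray is therefore within $2b+\beta_i+\alpha_i/4$ of $p_{i+2}$. It follows that

$$d_{i+2}\le d_i/2+6b. \tag{18}$$

Divide steps $1,2,\dots$ into groups of $Q=2\lceil J^{3/2}\rceil$. By (12), a group lacks two consecutive aligned steps with probability at most $(1-q^2)^{Q/2}$. At most $2^{CJ}$ groups are relevant. For large $J$, with probability at least $1/2$, every one of them contains such a pair.

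On that event (18) shows that a group carries a distance $d$ to at most $d/2+5Qb$. By induction $d_k\le12Qb$ throughout. Hence $\|y_k-p_{k+1}\|\le13Qb\le\ell/8$, as required. The gradient then has norm greater than $1/2$ for at least

$$\lfloor N/\delta\rfloor\ge M^n\mu=(M^{n/2})^{3-2/n}$$

iterations.

For this example, with tolerance $1/2$, the ratio $LD/\varepsilon$ is at most $CM^{n/2}J^7$. Choose the largest $J$ for which this does not exceed $R$, and rescale to the given $L$ and $\varepsilon$. Then $M^{n/2}\ge cR/\log^7R$, and the theorem follows. Q.E.D.

## 5. Second Order Convergence

Call $x$ a *second order point* if $\nabla f(x)=0$ and $\nabla^2f(x)$ is positive semidefinite. Such points are obtained without computing second derivatives, provided that no open set of lines is neglected:

$$P(s_k\in S\mid\mathcal F_k)\ge\sigma(S)/\kappa\quad\text{for all Borel sets } S=-S. \tag{19}$$

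*Theorem 4.* Let $f\in C^2(H)$, and suppose that SSP III is used with directions satisfying (3) and (19). Almost surely, if $\{x_k\}$ remains in a compact subset of $H$, then some point of accumulation is a second order point. If the second order points form a set of $(n-1)$-dimensional Hausdorff measure zero, "some" may be replaced by "every".

*Proof:* Follow the proof of Theorem 1, with $Z$ the set of second order points. Call $(z,s)$ admissible if $s^T\nabla f(z)=0$ and $s^T\nabla^2f(z)s\ge0$. This is a closed condition, and $(x_{k+1},s_k)$ always satisfies it.

To verify (P), first exclude the nonstationary points $z$ as before. There remain the stationary points at which the Hessian has a negative eigenvalue.

Case (i). The Hessian has rank at least two. Then $z$ lies in one of the sets on which $\partial_if=\partial_jf=0$ and $\nabla\partial_if,\nabla\partial_jf$ are independent. These are finitely many $C^1$ manifolds of dimension $n-2$. Almost every line through $x$ misses them, except possibly at $x$.

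Case (ii). The Hessian equals $-hh^T$ with $h\ne0$. Then $z$ lies on one of the $C^1$ hypersurfaces $\{\partial_if=0,\ \nabla\partial_if\ne0\}$, with normal $h$ at $z$. Admissibility forces $h^Ts=0$, so the line is tangent there. Lemma 1 excludes this for almost every $s$.

Thus (P) holds. If $x\in B$ is nonstationary, $O_x$ has full measure as before. If $x\in B$ is stationary, $O_x$ contains almost every direction of negative curvature at $x$. It then contains a compact symmetric set $S_x$ of positive measure, whose conditional probability is bounded away from zero by (19). The rest of the proof is unchanged. Q.E.D.

## 6. Applications

We first show that randomization cannot simply be omitted. Let $\Theta$ be the counterclockwise rotation of the plane through a right angle. Choose a $C^\infty$ function, equal to $\|x\|^2$ outside a large disc, such that

$$f\big(\Theta^i(-1-u,-1-v)\big)=u+(v-u/2)^2\qquad(|u|,|v|\le\tfrac12,\ i=0,1,2,3).$$

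Put $x_k=\Theta^k(-1-2^{-k-2},\,-1-2^{-k-3})$. Then $-\nabla f(x_k)=\Theta^k(1,0)$, and $x_{k+1}$ lies on the ray from $x_k$ in that direction. Near $x_{k+1}$ this ray varies $v$ with $u$ fixed, so $x_{k+1}$ is a strict local minimizer on it. Also $f(x_k)=2^{-k-2}$ decreases strictly. This is a run of steepest descent with SSP III, cycling in the manner of [Powell, 1973], in which $\|\nabla f(x_k)\|=1$ for every $k$.

Now draw $s_k$ uniformly from the directions making an angle of at most $\alpha$ with $-\nabla f(x_k)$, where $0<\alpha\le\pi/2$. At a stationary point draw it uniformly from the sphere. Conditions (3) and (12) both hold. By Theorems 2 and 3, for fixed $n$ and any fixed $\alpha$, the worst case of $\mathbb E\,T$ under Assumption A is $R^{3-2/n}$ up to logarithmic factors. The choice $\alpha=\pi/2$ is search along uniformly random lines. It has $\kappa=2$, so the bound is polynomial in $n$, and it also satisfies (19).

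More generally, let $\bar s_k$ be any $\mathcal F_k$-measurable vector of norm at most $1$. It may be the normalized direction of a conjugate gradient, quasi-Newton or Newton method. In the spirit of [Spielman and Teng, 2004], perturb it to

$$s_k=\pm\frac{\bar s_k+\omega\xi_k}{\|\bar s_k+\omega\xi_k\|},\qquad 0<\omega\le1, \tag{20}$$

where $\xi_k$ is standard Gaussian and independent of $\mathcal F_k$, and the sign is chosen for nonascent. Before the choice of sign, the density of the direction is positive and jointly continuous in the direction and $\bar s_k$. Hence (3) and (19) hold with $\kappa$ depending only on $n$ and $\omega$. Condition (12) follows from (19) and the choice of sign.

All four theorems therefore apply. For fixed $n$ and $\omega$, every method of the form (20) has worst case exponent exactly $3-2/n$ under Assumption A and SSP III. Theorem 4 applies in particular to the perturbed form of the eigenvector method in [McCormick, 1980]. On runs confined to a compact set it yields a second order accumulation point, without the hypothesis made there that the accumulation point is unique.

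For the rule (20), $\kappa$ may grow faster than any power of $n$. This dependence can be removed at the cost of raising the exponent to $4$.

*Theorem 5.* Under Assumption A, every method of the form (20) using SSP III satisfies

$$\mathbb E\,T\le Cn^6\omega^{-6}R^2\,\Gamma,$$

where $C$ is an absolute constant.

*Proof:* Normalize as in Section 3, and consider a step from a point $x$ with $\|\nabla f(x)\|\ge1$. Put $v=\bar s_k+\omega\xi_k$ and $\delta=c_0\omega^6n^{-6}R^{-2}$, where $c_0$ is a small absolute constant. With probability at least $3/4$,

$$|v^T\nabla f(x)|\ge\tfrac\omega8\|\nabla f(x)\|,\qquad \|v\|\le4\sqrt n. \tag{21}$$

On this event, (2) and the bound on the diameter show that the next point $x+tv$ has $\omega/(128n)\le|t|\le8R/\omega$. Define

$$Y=\{y:|f(y)-f(x)|\le2\delta,\ \|\nabla f(y)\|\ge\tfrac12\},\qquad I=\{t':\tfrac{\omega}{256n}\le|t'|\le\tfrac{9R}{\omega}\}.$$

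Call the step *poor* if (21) holds, the gain is at most $\delta$, and the new gradient has norm at least $1$. After a poor step, (2) implies that $t'\in I$ and $x+t'v\in Y$ whenever $|t'-t|\le\sqrt\delta/(4\sqrt n)$.

Fix $t'\in I$. At each point of $Y$ some partial derivative has modulus at least $\eta=1/(2\sqrt n)$. Fix a coordinate, condition on the other coordinates of $x+t'v$, and cut the remaining axis into intervals of length $\eta/2$. If an interval contains a point where this partial derivative has modulus at least $\eta$, then it meets $Y$ in length at most $8\delta/\eta$. The maxima of the Gaussian density on the intervals sum to at most $2/\eta+1/(\omega|t'|)$. Summing over the coordinates gives

$$P(x+t'v\in Y)\le C\delta n^{5/2}\omega^{-2}.$$

Integration over $I$ and Markov's inequality bound the probability of a poor step by $CRn^3\omega^{-3}\sqrt\delta$. This is at most $1/4$ if $c_0$ is small. Each step before $T$ therefore gains more than $\delta$, or reaches $T$, with conditional probability at least $1/2$. Hence $\mathbb E\,T\le2(1+\Delta/\delta)$. Q.E.D.

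No attempt has been made to optimize the powers of $n$, $\kappa$, $\omega$ and $\log R$. Theorem 3 concerns rules satisfying (12), and it leaves open whether a rule designed to violate that condition can achieve a smaller exponent under SSP III.

## REFERENCES

BAZARAA, M. S., C. M. SHETTY and J. J. GOODE (1980). On the convergence of a class of algorithms using linearly independent search directions. *Math. Programming*, 18, 89-93.

BERGOU, E. H., E. GORBUNOV and P. RICHTÁRIK (2020). Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optimization*, 30, 2726-2749.

BUTZ, A. R. (1971). Alternative algorithm for Hilbert's space-filling curve. *IEEE Trans. Computers*, C-20, 424-426.

CARTIS, C. and K. SCHEINBERG (2018). Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Programming*, 169, 337-375.

GLAESER, G. (1958). Étude de quelques algèbres tayloriennes. *J. Analyse Math.*, 6, 1-124.

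GRATTON, S., C. W. ROYER, L. N. VICENTE and Z. ZHANG (2015). Direct search based on probabilistic descent. *SIAM J. Optimization*, 25, 1515-1541.

LUCCHI, A., A. ORVIETO and A. SOLOMOU (2021). On the second-order convergence properties of random search methods. arXiv:2110.13265.

MASCARENHAS, W. F. (2014). The divergence of the BFGS and Gauss Newton methods. *Math. Programming*, 147, 253-276.

McCORMICK, G. P. (1980). Convergence theory for unconstrained minimization. Technical Paper Serial T-431, Institute for Management Science and Engineering, The George Washington University.

POWELL, M. J. D. (1973). On search directions for minimization algorithms. *Math. Programming*, 4, 193-201.

SARD, A. (1942). The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.*, 48, 883-890.

SPIELMAN, D. A. and S.-H. TENG (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51, 385-463.

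STICH, S. U., C. L. MÜLLER and B. GÄRTNER (2013). Optimization of convex functions with random pursuit. *SIAM J. Optimization*, 23, 1284-1309.

TORCZON, V. (1997). On the convergence of pattern search algorithms. *SIAM J. Optimization*, 7, 1-25.

WHITNEY, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36, 63-89.

WHITNEY, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.*, 1, 514-517.

YOMDIN, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264, 495-515.
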